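# On listing the finite B-differentials of semi-algebraic maps and the Venn diagrams of semi-algebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The B-differential of the componentwise minimum of two affine maps can be listed at a cost proportional to its cardinal, because its elements correspond to the chambers of a hyperplane arrangement. We show that the same holds for every locally Lipschitz semi-algebraic map with rational data whose B-differential is finite, when the number of variables and the description format of each component are fixed. This follows from a result in real algebraic geometry. The $N$ nonempty cells of the Venn diagram of $p$ semi-algebraic subsets of $\mathbb R^n$, each described by at most $D$ integer polynomials of degree at most $D$, can be listed in $c(n,D)\,pN$ operations. Each operation takes a time polynomial in the bit size of the coefficients and in $\log p$. The product $pN$ is the size of the output, and no general position is assumed. Methods going through the sign conditions of the describing polynomials may meet of the order of $p^n$ of these, even when $N=p+1$. The algorithm never tests a cell for emptiness. It relies on a linear and injective encoding of constructible functions, in which a set of bounded format has a bounded number of nonzero coordinates. The constant $c(n,D)$ is computable but very large.

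**Keywords** B-differential · complementarity problem · constructible function · fixed-parameter tractability · output-sensitive enumeration · semi-algebraic set · shattered set · Venn diagram

**Mathematics Subject Classification (2020)** 14P10 · 49J52 · 52C35 · 68Q25 · 68W30 · 90C33

## 1 Introduction

Let $H:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz and let $\mathcal D_H$ be the set of its differentiability points. Its *B-differential* at $x$ is

$$\partial_BH(x):=\{\lim H'(y_k):\ y_k\in\mathcal D_H,\ y_k\to x\}.$$

The semismooth Newton method picks its matrices in this set [16]. Each row of such a matrix belongs to the B-differential of a component $H_i$, which is usually easy to find. The difficulty is to know which rows occur together.

Dussault, Gilbert and Plaquevent-Jourdain [12] study this question for $H(y)=\min(Ay+a,By+b)$. They identify $\partial_BH(x)$ with the chambers of a hyperplane arrangement and list them by growing a tree of sign vectors. The nodes of this tree are tested by linear optimization or by signed matroid circuits, which they call stem vectors. They propose nonlinear maps as a further subject.

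Neither test extends to that setting. A single feasibility test is already W[1]-hard for quadratic functions (proposition 5.1). Minimal infeasible patterns, which play the part of stem vectors, can be arbitrarily long even on the line: consider the covering of $[0,p]$ by the intervals $[j-1,j]$. We show that the tree can nevertheless be built at a cost proportional to the size of the final list.

A semi-algebraic set has *format* $\le D$ and *height* $\le L$ if it is given as a union of sign conditions on at most $D$ integer polynomials, of degree $\le D$, with coefficients of bit size $\le L$. The *Venn diagram* of $A_1,\dots,A_p\subseteq\mathbb R^n$ is

$$\mathcal S:=\{(1_{A_1}(y),\dots,1_{A_p}(y)):\ y\in\mathbb R^n\}\subseteq\{0,1\}^p. \tag{1.1}$$

The *cell* of $s\in\{0,1\}^p$ is the set of points $y$ giving the vector $s$. It may be disconnected and of any dimension. Running times below are in bit operations on a random access machine. The letter $c$ denotes computable functions, and the exponents $O(1)$ are absolute constants.

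**Theorem 1.1 (listing a Venn diagram)** *Let $A_1,\dots,A_p\subseteq\mathbb R^n$ have format $\le D$ and height $\le L$, where $L\ge\log_2(2p)$. A deterministic algorithm lists $\mathcal S$ without repetition, with a real algebraic point in each nonempty cell, in time*

$$c(n,D)\;p\,|\mathcal S|\;L^{O(1)}.$$

*For every $t\le|\mathcal S|$, the first $t$ vectors are obtained in time $c(n,D)\,p\,t\,L^{O(1)}$. The vectors whose cell has a nonempty interior can be listed within the same bounds, with their number in place of $|\mathcal S|$.*

**Theorem 1.2 (listing a finite B-differential)** *Let $H:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz. Suppose that the graph of each component is a semi-algebraic set of format $\le D$ and height $\le L$, where $L\ge\log_2(2m)$. Let $x\in\mathbb Q^n$ have bit size $\le L$ and suppose that $\partial_BH(x)$ is finite. Then $\partial_BH(x)$ can be listed in time*

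$$c(n,D)\;m\,|\partial_BH(x)|\;L^{O(1)}.$$

For fixed $n$ and $D$, the factors $p|\mathcal S|$ and $m|\partial_BH(x)|$ are needed merely to write the lists.

Theorem 1.2 covers the componentwise minimum of a fixed number of polynomial maps of fixed degree, and so the Min reformulations of the corresponding nonlinear and vertical complementarity problems. More generally, it covers components given by expressions of fixed size in polynomials, minima, maxima and absolute values.

By quantifier elimination, theorem 1.1 applies to $A_j=\{y:\Phi(y,a_j)\}$, for any fixed first-order formula $\Phi$ over the reals and any rational vectors $a_j$. Thus the labelings that a fixed semi-algebraic class of classifiers induces on $p$ rational data points can be listed with $O(p)$ operations per labeling.

**Example 1.3 (few Jacobians, many chambers)** For $n\ge2$ and $i\in[1:m]$, let

$$H_i(y):=\max\Big(0,\ y_n-\max_{a<n}|y_a-3i\,y_n|\Big).$$

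The cones $\{H_i>0\}$ are disjoint, so that $|\partial_BH(0)|=1+2(n-1)m$. The hyperplanes $y_a=(3i\pm1)y_n$, which carry kinks of $H$, form more than $(2m)^{n-1}$ chambers. Likewise, $p$ disjoint cubes placed along the diagonal of $\mathbb R^n$ have $p+1$ nonempty cells, while their facet hyperplanes form more than $p^n$ chambers. The theorems therefore do not follow from an enumeration of the sign conditions of the describing polynomials, however efficient. □

Output-sensitive algorithms are known for hyperplane arrangements [3,18,17], and for Minkowski sums of polytopes [13], which correspond to minima of several affine maps. Balcan, Seiler and Sharma [4] formulate the goal of a time $c(n)$ times a polynomial in the input and output sizes, and reach it for linear boundaries. All these works use convexity. For semi-algebraic sets, the standard method lists the sign conditions of the describing polynomials in $O(p^{n+1})$ operations, for fixed $n$ and $D$ [5; theorem 2.16]. For $n=3$, Agarwal, Ezra and Sharir [1] obtain bounds depending on the number of vertices of the arrangement. We know of no earlier bound of the form $c(n,D)(p|\mathcal S|L)^{O(1)}$ for general semi-algebraic sets.

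Our proof borrows three ideas.

- The first is the sign determination scheme of Ben-Or, Kozen and Reif [8], in the incremental form of [7; § 10.3]. It adds the constraints one by one and keeps only as many products of them as there are cells. It finds the nonempty cells of a *finite* set by counting points. The scheme has been used in $\mathbb R^n$ with Euler characteristics [6], but these can vanish on nonempty cells.
- The second is the basis of short monomials given by order shattering [2].
- The third is the ring of Heaviside functions of Varchenko and Gelfand [19], whose elements are detected by iterated jumps across hyperplanes. We take jumps across root functions, as these appear in cylindrical decomposition [10].

The new ingredient is proposition 4.3. It replaces counting by coordinates that detect cells of every dimension and are sparse on sets of bounded format. Linearity then implies that only $O(|\mathcal S|)$ coordinates are ever met.

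Section 2 gathers the tools. Section 3 reduces theorem 1.2 to theorem 1.1. Section 4 constructs the monomials and the coordinates. Section 5 gives the hardness results, the algorithm and its analysis.

*Notation.* We write $[1:p]:=\{1,\dots,p\}$ and $\operatorname{supp}\varphi:=\{\varphi\ne0\}$, without taking a closure. For $T\subseteq[1:n]$, $y_T\in\mathbb R^T$ is the subvector of $y$ indexed by $T$. The space $\mathbb R^0=\mathbb R^\varnothing$ is a point. For a vector $s$ of numbers or of functions, $s^I:=\prod_{i\in I}s_i$ and $s^\varnothing:=1$.

## 2 Background

Semi-algebraic sets are defined over $\mathbb Q$, unless otherwise stated. We use the following classical results.

**Facts 2.1**

1) *Quantifier elimination* [7; theorem 14.16]. Consider a prenex formula with $k$ variables, free or bound, involving at most $2^\ell$ polynomials of degree $\le d$ and height $\le\ell$. It is equivalent to a quantifier-free formula whose polynomials have degree $\le c(k,d)$ and height $\le c(k,d)\ell$. If the given formula has at most $d$ atoms, the new one has at most $c(k,d)$ polynomials and is computed in time $c(k,d)\ell^{O(1)}$.

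2) *Factorization* [14]. An integer polynomial in $k$ variables, of degree $\le d$ and height $\le\ell$, is factored over $\mathbb Q$ in time $c(k,d)\ell^{O(1)}$. Its primitive factors have height $\le c(k,d)\ell$.

3) *Number of sign conditions* [5; theorem 2.17]. A family of $q$ polynomials of degree $\le d$ realizes at most $O(qd)^n$ sign conditions on $\mathbb R^n$.

4) *Cauchy's bound.* A nonzero univariate integer polynomial of height $\le\ell$ has no root in $(0,2^{-\ell-1}]$. A subset of $\mathbb R$ described by such polynomials therefore contains this interval or is disjoint from it.

5) *Dimension* [9; § 2.8]. Semi-algebraic maps do not increase dimension. For a semi-algebraic set $Z\subseteq\mathbb R^k$, the following are equivalent: $\dim Z<k$; $Z$ has an empty interior; $Z$ has measure zero; $Z$ lies in the zero set of the product of the nonzero polynomials describing it. We then call $Z$ *negligible*. For $k=0$, this means that $Z=\varnothing$.

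From now on, a quantity is *bounded* if it is at most $c(n,D)$, and the constants in $O(\cdot)$ are bounded, except in exponents. A polynomial or a set is *small* if its number of variables and its degree or format are bounded, and its height is $O(L)$. A point is small if its singleton is. An *elementary operation* is a computation taking time $c(n,D)L^{O(1)}$.

By facts 1 and 2, a first-order construction of bounded length or a factorization, applied to small objects, is an elementary operation and returns small objects. This remains true for a bounded number of nested constructions, which is all we shall use.

A function $\varphi:\mathbb R^k\to\mathbb Z$ is *constructible* if it takes finitely many values and has semi-algebraic level sets. These functions form a ring $\mathcal K_k$, with $\mathcal K_0=\mathbb Z$. Such a function is *small* if its values are bounded and its level sets are small. It is *negligible* if its support is. On every line, it is a step function with finitely many breakpoints, so that it has one-sided limits.

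Define $E_a\varphi(z):=\lim_{\varepsilon\downarrow0}\varphi(z+\varepsilon e_a)$, where $e_a$ is the $a$th basis vector, and set $E:=E_1\circ\dots\circ E_k$. For $k=0$, $E$ is the identity.

**Lemma 2.2 (regularization)** *The map $E:\mathcal K_k\to\mathcal K_k$ is a ring homomorphism with $E1=1$, and it is an elementary operation on small functions. For every $\varphi\in\mathcal K_k$:*

1) *$E\varphi-\varphi$ is negligible and $\operatorname{supp}E\varphi$ lies in the closure of $\operatorname{supp}\varphi$;*
2) *$E\varphi=0$ if and only if $\varphi$ is negligible.*

*Proof* Limits respect sums and products and are first-order definable, which gives the first sentence.

1) The function $\varphi$ is locally constant on the open set where none of its nonzero describing polynomials vanishes. No $E_a$ changes it there. The inclusion of the supports is clear.

2) If $E\varphi=0$, then $\varphi$ is negligible by point 1. Conversely, let $\operatorname{supp}\varphi\subseteq\{P=0\}$ with $P\neq0$. If $E_k\varphi(z)\ne0$, then $P$ has infinitely many zeros on the line $z+\mathbb Re_k$. All its coefficients as a polynomial in $z_k$ then vanish at $z$. Hence $\operatorname{supp}E_k\varphi$ lies in the zero set of a nonzero polynomial in $z_1,\dots,z_{k-1}$. After $k$ such steps, $\operatorname{supp}E\varphi$ lies in the zero set of a nonzero constant. □

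**Lemma 2.3 (negligible sets can be avoided)** *Let $H$ be locally Lipschitz and semi-algebraic, and let $Z\subseteq\mathbb R^n$ be negligible. Each $J\in\partial_BH(x)$ is a limit of derivatives $H'(y_k)$ with $y_k\in\mathcal D_H\setminus Z$ and $y_k\to x$.*

*Proof* The complement of $\mathcal D_H$ is semi-algebraic, and it is negligible by Rademacher's theorem. We may thus assume that $Z$ contains it and is the zero set of a nonzero polynomial. It suffices to approximate the pair $(y,H'(y))$, for a given $y\in\mathcal D_H$, by pairs $(y',H'(y'))$ with $y'\notin Z$.

For almost every $u$, one has $y+tu\notin Z$ for all small $t>0$. The map $t\mapsto H'(y+tu)$ is then semi-algebraic over $\mathbb R$ and remains in a compact set, so that it has a limit $G(u)$ as $t\downarrow0$.

The maps $g_t(u):=(H(y+tu)-H(y))/t$ are uniformly Lipschitz on the unit ball and converge there uniformly to $u\mapsto H'(y)u$. By dominated convergence, their derivatives $H'(y+tu)$ converge to $G$ in the sense of distributions. Therefore $G(u)=H'(y)$ for almost every $u$ in the ball, and any such $u$ gives the approximation. □

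## 3 From the B-differential to a Venn diagram

Given $A_1,\dots,A_p$, set $\sigma_j:=1_{A_j}$. For $k\le p$ and $s\in\{0,1\}^k$, define

$$\chi_s:=\prod_{j\le k,\ s_j=1}\sigma_j\ \prod_{j\le k,\ s_j=0}(1-\sigma_j),\qquad \mathcal S_k:=\{s\in\{0,1\}^k:\chi_s\ne0\}. \tag{3.1}$$

Thus $\mathcal S_p=\mathcal S$, and $\mathcal S_0$ consists of the empty vector. The sets $\mathcal S_k$ are the levels of the $\mathcal S$-tree of [17,12], without its symmetry reduction. For a set $A$, let $\tilde A$ be the set whose indicator is $E1_A$.

**Proposition 3.1 (cells with a nonempty interior)** *The Venn diagram of $\tilde A_1,\dots,\tilde A_p$ consists of the vectors $s\in\mathcal S$ whose cell has a nonempty interior.*

*Proof* By lemma 2.2, the new cell of $s$ has the indicator $E\chi_s$, which is nonzero exactly when $\chi_s$ is not negligible. □

**Proposition 3.2 (reduction of the B-differential)** *Under the assumptions of theorem 1.2, $O(m)$ elementary operations produce $O(m)$ small sets whose Venn diagram, without its zero vector, is in bijection with $\partial_BH(x)$. A matrix is recovered from its vector in $O(m)$ elementary operations.*

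*Proof* Let $\Gamma_i:=\partial_BH_i(x)$. Apply lemma 2.3 to $H_i$, with $Z=\mathbb R^n\setminus\mathcal D_H$. Since the derivatives of $H$ near $x$ remain in a compact set, $\Gamma_i$ is the set of the $i$th rows of the matrices in $\partial_BH(x)$. It is therefore finite. It is also first-order definable from the graph of $H_i$, so that it consists of a bounded number of small points.

For $\gamma\in\Gamma_i$, let $A_{i,\gamma}$ be the set of $y\in\mathcal D_{H_i}$ such that $\gamma$ is the point of $\Gamma_i$ nearest to $H_i'(y)$, ties being broken lexicographically. These sets are small and partition $\mathcal D_{H_i}$. By lemma 2.2, the sets $\tilde A_{i,\gamma}$, $\gamma\in\Gamma_i$, partition $\mathbb R^n$.

For a matrix $J$ with rows $J_i\in\Gamma_i$, let $A_J:=\bigcap_iA_{i,J_i}$, so that $\tilde A_J=\bigcap_i\tilde A_{i,J_i}$. We claim that

$$J\in\partial_BH(x)\iff x\text{ is in the closure of }\tilde A_J. \tag{3.2}$$

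[⇒] By lemma 2.3, one has $H'(y_k)\to J$ for points $y_k\to x$ of $\mathcal D_H$ outside the negligible set on which $A_J$ and $\tilde A_J$ differ. For large $k$, the point of $\Gamma_i$ nearest to $H_i'(y_k)$ is $J_i$. Hence $y_k\in A_J$, and so $y_k\in\tilde A_J$.

[⇐] By lemma 2.2(1), there are points $y_k\in A_J$ tending to $x$. Along a subsequence, $H'(y_k)$ converges to some $J'\in\partial_BH(x)$. The point of $\Gamma_i$ nearest to $H_i'(y_k)$ is eventually $J_i'$, so that $J'=J$.

Let $B_r$ be the open ball with center $x$ and radius $r$. By fact 2.1(1), the set $\{r>0:\tilde A_J\cap B_r\ne\varnothing\}$ is described by polynomials of height at most an integer $\ell=O(L)$, independent of $J$. Only this estimate is used; the elimination is not carried out. Put $r_0:=2^{-\ell-1}$. By fact 2.1(4) and (3.2), $J\in\partial_BH(x)$ if and only if $\tilde A_J$ meets $B_{r_0}$.

The sets $\tilde A_{i,\gamma}\cap B_{r_0}$ have the required property. A point outside the ball gives the zero vector, and a point inside selects exactly one $\gamma$ for each $i$. □

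## 4 Description of the Venn diagram

### 4.1 Short monomials

A set $X\subseteq\{0,1\}^k$ *shatters* $I\subseteq[1:k]$ if its projection on $\{0,1\}^I$ is onto. If $\mathcal S$ shatters $I\neq\varnothing$, fact 2.1(3) gives $2^{|I|}\le O(|I|)^n$. Hence the largest cardinal $v$ of a set shattered by $\mathcal S$ is bounded.

We associate with $X$ a family $\mathcal B(X)$ of subsets of $[1:k]$. Set $\mathcal B(\varnothing):=\varnothing$, and $\mathcal B(X):=\{\varnothing\}$ if $k=0$ and $X\ne\varnothing$. For $k\ge1$, let $X'$ be the projection of $X$ on the first $k-1$ coordinates, let $X'':=\{s:(s,0)\in X\text{ and }(s,1)\in X\}$, and set

$$\mathcal B(X):=\mathcal B(X')\cup\{I\cup\{k\}:I\in\mathcal B(X'')\}. \tag{4.1}$$

This construction is known [2]. We prove the properties that we need.

**Lemma 4.1 (monomial basis)**

1) *One has $|\mathcal B(X)|=|X|$, and $X$ shatters every $I\in\mathcal B(X)$.*
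2) *Every function $X\to\mathbb Z$ is an integer combination of the monomials $s\mapsto s^I$, $I\in\mathcal B(X)$.*
3) *If $X$ shatters no set of cardinal $>v$, then $\mathcal B(X)$ is computed from the list $X$ in $O((v+1)(k+1)|X|)$ steps.*

*Proof* 1) Use induction on $k$. One has $|X|=|X'|+|X''|$, and $X$ shatters $I\cup\{k\}$ whenever $X''$ shatters $I$.

2) Let $f:X\to\mathbb Z$. By induction, some integer combination $g$ of the monomials of $\mathcal B(X'')$ equals $f(s,1)-f(s,0)$ on $X''$. Then $f(s,e)-e\,g(s)$ depends only on $s\in X'$, so that it is an integer combination of the monomials of $\mathcal B(X')$.

3) Let $X\ne\varnothing$. Build the prefix tree of $X$ and let $X_j$ be the set of its nodes of length $j-1$ having two children. Then $\sum_j|X_j|=|X|-1$, and these sets are obtained in $O((k+1)|X|)$ steps. Unfolding (4.1) gives

$$\mathcal B(X)=\{\varnothing\}\cup\bigcup_j\{I\cup\{j\}:I\in\mathcal B(X_j)\}.$$

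Apply this formula recursively to the nonempty $X_j$. Each nested call adds an element to a shattered set, so that there are at most $v+1$ levels of recursion. The sets handled at one level have at most $|X|$ elements in all. □

We shall use the following consequence:

$$\text{every integer polynomial in }\sigma_1,\dots,\sigma_k\text{ is an integer combination of the }\sigma^I,\ I\in\mathcal B(\mathcal S_k). \tag{4.2}$$

These $|\mathcal S_k|$ functions $\sigma^I$ are small, since $|I|\le v$. The coefficients of the combinations will never be computed.

### 4.2 Coordinates modulo negligible functions

A *root symbol* over $\mathbb R^k$ is a pair $\rho=(P,i)$. Here $P\in\mathbb Z[z_1,\dots,z_k,t]$ is irreducible and primitive, its lexicographically leading coefficient is positive, and $1\le i\le\deg_tP$. The *root function* $\theta_\rho(z)$ is the $i$th smallest distinct real root of $P(z,\cdot)$. It is defined where $P(z,\cdot)$ is nonzero and has at least $i$ distinct real roots. One has

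$$\rho\ne\rho'\quad\Longrightarrow\quad\{z:\theta_\rho(z)=\theta_{\rho'}(z)\}\text{ is negligible}. \tag{4.3}$$

Indeed, this set is empty if the two polynomials are equal. Otherwise, it lies in the zero set of their resultant in $t$, which is a nonzero polynomial.

The root symbols *of* a set or a function on $\mathbb R^k\times\mathbb R$ are those built on the irreducible factors of its nonzero describing polynomials. They are finite in number. For $z$ outside a negligible set, their root functions give all the real zeros of these polynomials on the line $\{z\}\times\mathbb R$.

Let $k\ge1$ and write the points of $\mathbb R^k$ as $(z,t)$ with $z\in\mathbb R^{k-1}$. For a root symbol $\rho$ over $\mathbb R^{k-1}$, define the operators from $\mathcal K_k$ to $\mathcal K_{k-1}$

$$O_\infty\varphi(z):=\lim_{t\to-\infty}\varphi(z,t),\qquad O_\rho^\pm\varphi(z):=\lim_{\varepsilon\downarrow0}\varphi(z,\theta_\rho(z)\pm\varepsilon), \tag{4.4}$$

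with $O_\rho^\pm\varphi(z):=0$ where $\theta_\rho$ is undefined. They preserve sums and products. Set

$$\Delta_\infty:=O_\infty,\qquad\Delta_\rho:=O_\rho^+-O_\rho^-.$$

A *word* on $\mathbb R^k$ is a sequence $w=(\rho_1,\dots,\rho_k)$, in which $\rho_i$ is $\infty$ or a root symbol over $\mathbb R^{i-1}$. It defines the additive map

$$\lambda_w:=\Delta_{\rho_1}\circ\dots\circ\Delta_{\rho_k}:\mathcal K_k\to\mathbb Z.$$

For $k=0$, the only word is empty and $\lambda_w$ is the identity.

**Lemma 4.2 (iterated jumps)** *Let $k\le n$ and $\varphi\in\mathcal K_k$.*

1) *The function $\varphi$ is negligible if and only if $\lambda_w(\varphi)=0$ for all words $w$.*
2) *If $\varphi$ is small, the words with $\lambda_w(\varphi)\ne0$ are bounded in number, involve only small polynomials, and are found in one elementary operation.*

*Proof* Both points are trivial for $k=0$. We use induction on $k$.

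1) It suffices to show that $\varphi$ is negligible if and only if $\Delta_\infty\varphi$ and all the $\Delta_\rho\varphi$ are negligible.

[⇒] For $z$ outside a negligible set, $\varphi(z,\cdot)$ has a finite support. All its one-sided limits then vanish.

[⇐] For $z$ outside a negligible set, the breakpoints of $\varphi(z,\cdot)$ are among the values $\theta_\rho(z)$, where $\rho$ runs over the finitely many root symbols of $\varphi$. After enlarging this negligible set, the corresponding jumps and the limit at $-\infty$ vanish. Then $\varphi(z,\cdot)$ is zero on every open interval delimited by its breakpoints. Its support is finite, and $\varphi$ is negligible by Fubini's theorem.

2) Suppose that $\rho$ is not a root symbol of $\varphi$. By (4.3), $\theta_\rho(z)$ is not a breakpoint of $\varphi(z,\cdot)$, except on a negligible set. Thus $\Delta_\rho\varphi$ is negligible and, by point 1, $\lambda_w(\varphi)=0$ whenever $\rho_k=\rho$.

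A bounded number of choices remain for $\rho_k$, and they are found by factorization. For each of them, $\Delta_{\rho_k}\varphi$ is a small function computed by quantifier elimination. The induction hypothesis applies to it. □

### 4.3 Coordinates in all dimensions

The maps $\lambda_w$ do not see supports of lower dimension. To detect these, we parametrize them by subsets of the coordinates and remove them in order of decreasing dimension.

Let $T\subseteq[1:n]$. A *sheet* over $T$ is a family $\beta=(\rho_a)_{a\notin T}$ of root symbols over $\mathbb R^T$. On the set $U_\beta$ where all its root functions are defined, let $y_\beta(z)$ be the point $y\in\mathbb R^n$ with $y_T=z$ and $y_a=\theta_{\rho_a}(z)$ for $a\notin T$. For $T=[1:n]$, there is a single sheet and $y_\beta$ is the identity.

For constructible functions $\varphi$ on $\mathbb R^n$ and $\psi$ on $\mathbb R^T$, define

$$\beta^*\varphi(z):=\begin{cases}\varphi(y_\beta(z))&\text{if }z\in U_\beta,\\0&\text{otherwise,}\end{cases}\qquad \beta_*\psi(y):=\begin{cases}\psi(y_T)&\text{if }y\in y_\beta(U_\beta),\\0&\text{otherwise.}\end{cases}$$

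A *character* is a map $\pi:\mathcal K_n\to\mathbb Z$ that preserves sums and products and satisfies $\pi(1)=1$. Evaluation at a point is an example.

A *label* is a triple $\alpha=(T,\beta,w)$, where $\beta$ is a sheet over $T$ and $w$ is a word on $\mathbb R^T$. Expanding $\lambda_w\circ\beta^*$ gives a signed sum of at most $2^n$ maps

$$O_1\circ\dots\circ O_{|T|}\circ\beta^*, \tag{4.5}$$

each $O_i$ being an operator of the form (4.4). These maps preserve sums and products, so that each of them is either zero or a character. Let $\Pi_\alpha$ be the set of those that are characters. The labels and their characters do not depend on the sets $A_j$.

**Proposition 4.3 (sparse coordinates)** *There are additive maps $\Lambda_\alpha:\mathcal K_n\to\mathbb Z$, indexed by the labels, with the following properties.*

1) *If $\varphi$ is small, the set $\mathcal L(\varphi):=\{\alpha:\Lambda_\alpha(\varphi)\ne0\}$ has a bounded cardinal, involves only small polynomials, and is computed in one elementary operation.*
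2) *For every nonzero $\varphi\in\mathcal K_n$, small or not, there are a label $\alpha$ and a character $\pi\in\Pi_\alpha$ such that $\Lambda_\alpha(\varphi)\ne0$ and $\pi(\varphi)\ne0$.*

*Proof* List the subsets of $[1:n]$ as $T_1,\dots,T_{2^n}$, by nonincreasing cardinal. Let $V_l$ be the additive group of those $\varphi\in\mathcal K_n$ whose support has a negligible projection on $\mathbb R^{T_i}$ for all $i<l$. Then $V_1=\mathcal K_n$. Since the last subset is empty, $V_{2^n+1}=\{0\}$.

*Step 1: the sheets of a function.* Let $\varphi\in V_l$ and $T:=T_l$. For $a\notin T$, the subset $T\cup\{a\}$ precedes $T$. The projection of $\operatorname{supp}\varphi$ on $\mathbb R^T\times\mathbb R^{\{a\}}$ is therefore negligible, and it lies in the union of the zero sets of its nonzero describing polynomials. Let $R_a$ be the set of its root symbols, and let $B(\varphi):=\prod_{a\notin T}R_a$. This is a finite set of sheets.

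By (4.3), there is a negligible set $Z\subseteq\mathbb R^T$ such that, for $z\notin Z$:

- the points $y_\beta(z)$, for $\beta\in B(\varphi)$ with $z\in U_\beta$, are distinct;
- they include every point of $\operatorname{supp}\varphi$ above $z$.

By (4.3) again, $\beta^*\varphi$ is negligible for every sheet $\beta\notin B(\varphi)$ over $T$.

*Step 2: removing these sheets.* For $\varphi\in V_l$, define

$$\Psi_l\varphi:=\varphi-\sum_{\beta\text{ sheet over }T_l}\beta_*E\beta^*\varphi. \tag{4.6}$$

By step 1 and lemma 2.2(2), only the sheets in $B(\varphi)$ contribute. Since the sum runs over all the sheets, $\Psi_l$ does not depend on the description of $\varphi$ and is additive.

Let us show that $\Psi_l\varphi\in V_{l+1}$. By lemma 2.2(1), we can enlarge $Z$ so that $E\beta^*\varphi=\beta^*\varphi$ outside $Z$, for all $\beta\in B(\varphi)$. Let $y$ satisfy $y_T\notin Z$. If $y$ lies on a sheet of $B(\varphi)$, it lies on exactly one, and the sum in (4.6) equals $\varphi(y)$. Otherwise, both the sum and $\varphi(y)$ vanish. Hence the projection of $\operatorname{supp}\Psi_l\varphi$ on $\mathbb R^T$ is contained in $Z$. Moreover,

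$$\operatorname{supp}\Psi_l\varphi\ \subseteq\ \operatorname{supp}\varphi\ \cup\bigcup_{\beta\in B(\varphi)}y_\beta(Z\cap U_\beta).$$

The last union has dimension $<|T|$, and $|T|\le|T_i|$ for $i<l$. The earlier projections therefore remain negligible.

*Step 3: the coordinates.* Let $\Phi_1$ be the identity and $\Phi_l:=\Psi_{l-1}\circ\dots\circ\Psi_1$, which maps $\mathcal K_n$ into $V_l$. For $\alpha=(T_l,\beta,w)$, set

$$\Lambda_\alpha:=\lambda_w\circ\beta^*\circ\Phi_l.$$

This map is additive.

*Proof of point 1.* If $\psi\in V_l$ is small, then $B(\psi)$ has a bounded cardinal and is computed by quantifier elimination and factorization. The function $\Psi_l\psi$ is then small and is computed in one elementary operation. There are only $2^n$ stages, so that the same holds for all the $\Phi_l\varphi$.

By step 1 and lemma 4.2(1), $\Lambda_\alpha(\varphi)\ne0$ requires $\beta\in B(\Phi_l\varphi)$. For each such sheet, lemma 4.2(2) applied to $\beta^*\Phi_l\varphi$ gives the relevant words.

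*Proof of point 2.* Let $l\le2^n$ be the largest index with $\varphi\in V_l$. For $i<l$, the projection of $\operatorname{supp}\varphi$ on $\mathbb R^{T_i}$ is negligible. Then $\beta^*\varphi$ is negligible for every sheet over $T_i$, and $\Psi_i\varphi=\varphi$. Consequently $\Phi_l\varphi=\varphi$.

The projection of $\operatorname{supp}\varphi$ on $\mathbb R^{T_l}$ is not negligible. By step 1, $\beta^*\varphi$ is not negligible for some sheet $\beta$ over $T_l$. Lemma 4.2(1) gives a word $w$ with $\lambda_w(\beta^*\varphi)\ne0$. For $\alpha:=(T_l,\beta,w)$, this number is $\Lambda_\alpha(\varphi)$. It is also a signed sum of values $\pi(\varphi)$ with $\pi\in\Pi_\alpha$, and one of these must be nonzero. □

## 5 Computation of the Venn diagram

### 5.1 Testing a single cell

The next proposition explains why the algorithm avoids feasibility tests. It also shows that the bound on the format of each component cannot be dropped from theorem 1.2.

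**Proposition 5.1 (two hard problems)** *Unless FPT = W[1], neither of the following problems can be solved in time $c(n)$ times a polynomial in the input size:*

1) *deciding the feasibility of a system of strict quadratic inequalities in $n$ variables;*
2) *computing $\partial_Bh(0)$, where $h:\mathbb R^n\to\mathbb R$ is the minimum of a list of polynomials of degree $\le2$, even when $|\partial_Bh(0)|\le3$.*

*Proof* 1) Deciding whether a graph on $[1:\nu]$ has a clique of size $n$ is W[1]-hard [11]. For each $a\in[1:n]$, impose

$$(y_a-\tfrac34)(\nu+\tfrac14-y_a)>0,\qquad(y_a-i-\tfrac14)(y_a-i-\tfrac34)>0\quad(1\le i<\nu).$$

These inequalities say that $y_a$ is at a distance $<1/4$ from an integer of $[1:\nu]$. For $a<b$ and each ordered pair $(i,j)$ of equal or nonadjacent vertices, add $(y_a-i)^2+(y_b-j)^2>1/4$. A clique gives an integer solution, and rounding a solution gives a clique.

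2) Homogenize these inequalities into quadratic forms $q_j>0$, with one more variable, and let $q:=\min_jq_j$. The system is feasible if and only if $q$ is positive somewhere. Define

$$h(y,t):=\min(0,\,q(y)-|t|),$$

which is the minimum of $0$ and of the polynomials $q_j(y)\pm t$. Then $\partial_Bh(0)\subseteq\{(0,0),(0,1),(0,-1)\}$.

If $q$ is positive somewhere, $h$ vanishes on open sets arbitrarily close to the origin, so that $(0,0)\in\partial_Bh(0)$. Otherwise $h=q-|t|$, and $|\partial h/\partial t|=1$ at every differentiability point. □

### 5.2 Computation of all the cells

For a character $\pi$, let $\pi(\sigma):=(\pi(\sigma_1),\dots,\pi(\sigma_p))$. Since $\sigma_j^2=\sigma_j$, this vector lies in $\{0,1\}^p$. By (3.1),

$$\pi(\chi_s)\ne0\iff s\text{ is a prefix of }\pi(\sigma). \tag{5.1}$$

Taking $s=\pi(\sigma)$ shows that $\chi_s\ne0$. Thus *every character gives an element of $\mathcal S$*, and no verification is needed.

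The algorithm keeps a dictionary $\mathcal C$ of labels, a set $W\subseteq\mathcal S$ stored as a prefix tree with a list of the nodes of each level, and a family $\mathcal B$ of index sets.

**Algorithm 5.2 (PROBE)** The input is a set $I\subseteq[1:p]$.

1. Compute $\mathcal L(\sigma^I)$ by proposition 4.3(1).
2. For each $\alpha\in\mathcal L(\sigma^I)$ that is not yet in $\mathcal C$:
   - 2.1. Insert $\alpha$ in $\mathcal C$.
   - 2.2. For each $\pi\in\Pi_\alpha$, compute $\pi(\sigma)$. If this vector is not in $W$, insert it and print it.

**Algorithm 5.3 (VENN)** The input is $A_1,\dots,A_p$.

1. Set $\mathcal C:=\varnothing$, $W:=\varnothing$ and $\mathcal B:=\{\varnothing\}$. Run PROBE$(\varnothing)$.
2. For $k=1,\dots,p$:
   - 2.1. For each $I\in\mathcal B$, run PROBE$(I\cup\{k\})$.
   - 2.2. Let $X_k$ be the set of $s\in\{0,1\}^{k-1}$ such that both $(s,0)$ and $(s,1)$ are prefixes of vectors of $W$.
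   - 2.3. Add to $\mathcal B$ the sets $I\cup\{k\}$, for $I\in\mathcal B(X_k)$.

We call step 1 round $0$.

**Proposition 5.4 (correctness)** *After round $k$, the prefixes of length $k$ of the vectors of $W$ are exactly the elements of $\mathcal S_k$, one has $\mathcal B=\mathcal B(\mathcal S_k)$, and every member of $\mathcal B$ has been probed. In particular, $W=\mathcal S$ at the end.*

*Proof* For $k=0$, proposition 4.3(2) applied to $\varphi=1$ shows that $W\ne\varnothing$.

Assume the statement for $k-1$ and let $(s,e)\in\mathcal S_k$. By (4.2), $\chi_s$ is an integer combination of the $\sigma^I$ with $I\in\mathcal B(\mathcal S_{k-1})$. The function $\chi_{(s,e)}$ equals $\chi_s\sigma_k$ or $\chi_s(1-\sigma_k)$. It is therefore an integer combination of the $\sigma^I$ and the $\sigma^{I\cup\{k\}}$, all of which have been probed by the end of step 2.1.

Since $\chi_{(s,e)}\ne0$, proposition 4.3(2) provides $\alpha$ and $\pi\in\Pi_\alpha$ with

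$$\Lambda_\alpha(\chi_{(s,e)})\ne0\qquad\text{and}\qquad\pi(\chi_{(s,e)})\ne0.$$

By additivity, $\Lambda_\alpha$ is nonzero on one of the probed monomials. Hence $\alpha\in\mathcal C$ and $\pi(\sigma)\in W$. By (5.1), $(s,e)$ is a prefix of $\pi(\sigma)$.

Conversely, $W\subseteq\mathcal S$, so that all its prefixes of length $k$ are in $\mathcal S_k$. It follows that $X_k=\mathcal S_k''$, and (4.1) shows that step 2.3 produces $\mathcal B(\mathcal S_k)$.

Finally, an induction on (4.1) shows that $X\subseteq Y$ implies $\mathcal B(X)\subseteq\mathcal B(Y)$. Thus $\mathcal B(X_k)\subseteq\mathcal B(\mathcal S_{k-1})$, and the sets added in step 2.3 were probed in step 2.1. □

**Proposition 5.5 (cost)** *Up to the end of round $k$, the algorithm uses $O(p\,|\mathcal S_k|)$ elementary operations.*

*Proof* By lemma 4.1(1), the number of calls to PROBE is

$$1+\sum_{i<k}|\mathcal S_i|\le1+p\,|\mathcal S_k|.$$

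Each call has $|I|\le v+1$, so that $\sigma^I$ is small. Step 1 of PROBE is therefore elementary. So are the dictionary accesses, if the labels are stored in a prefix tree through the coefficients of their normalized polynomials.

We now bound the number of distinct labels. Every probed monomial involves only $\sigma_1,\dots,\sigma_k$. By (4.2) and the additivity of the $\Lambda_\alpha$,

$$\mathcal C\subseteq\bigcup_{I\in\mathcal B(\mathcal S_k)}\mathcal L(\sigma^I).$$

The union has $|\mathcal S_k|$ terms, each of bounded cardinal. Hence

$$|\mathcal C|=O(|\mathcal S_k|). \tag{5.2}$$

Step 2.2 of PROBE is run once per label. It involves at most $2^n$ maps (4.5), and evaluating one of them on $1$ or on a $\sigma_j$ is elementary. Including the insertions in $W$, this step costs $O(p\,|\mathcal S_k|)$ in all.

It remains to count steps 2.2 and 2.3 of VENN. In round $i$, they scan $|\mathcal S_{i-1}|$ nodes and then use $O(p\,|X_i|)$ operations, by lemma 4.1(3). One concludes with $\sum_{i\le k}|X_i|=|\mathcal S_k|-1$. □

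**Lemma 5.6 (a point in the cell)** *For each character $\pi$ used by the algorithm, one elementary operation gives a small point of the cell of $\pi(\sigma)$.*

*Proof* Write $\pi=O_1\circ\dots\circ O_k\circ\beta^*$ as in (4.5), and put $\sigma_0:=1$. For $0\le i\le k$ and $0\le j\le p$, consider the small function

$$\psi_j^i:=O_{i+1}\circ\dots\circ O_k\circ\beta^*\sigma_j\in\mathcal K_i.$$

We construct small points $z^i\in\mathbb R^i$ such that $\psi_j^i(z^i)=\pi(\sigma_j)$ for all $j$. There is nothing to do for $i=0$.

Suppose that $z^{i-1}$ is known. If $O_i=O_\infty$, set $t_\varepsilon:=-1/\varepsilon$. If $O_i=O_\rho^\pm$, set $t_\varepsilon:=\theta_\rho(z^{i-1})\pm\varepsilon$; this root is defined because $\psi_0^{i-1}(z^{i-1})=1$. For each $j$, the set

$$\{\varepsilon>0:\psi_j^i(z^{i-1},t_\varepsilon)=\pi(\sigma_j)\}$$

contains all sufficiently small $\varepsilon>0$. Its height is at most an integer $\ell=O(L)$, independent of $j$. By fact 2.1(4), all these sets contain $\varepsilon:=2^{-\ell-1}$. Take $z^i:=(z^{i-1},t_\varepsilon)$.

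At the end, the equality for $j=0$ gives $z^k\in U_\beta$. The other equalities say that $y_\beta(z^k)$ lies in the cell of $\pi(\sigma)$. □

*Proof of theorem 1.1* The first assertion follows from propositions 5.4 and 5.5 with $k=p$, and from lemma 5.6.

For the second, let $k$ be the first index with $|\mathcal S_k|\ge t$. A level is at most twice as large as the previous one, so that $|\mathcal S_k|\le2t$. After round $k$, at least $t$ vectors have been printed, at a cost of $O(pt)$ elementary operations.

For the last assertion, run the algorithm on $\tilde A_1,\dots,\tilde A_p$ and use proposition 3.1. □

*Proof of theorem 1.2* Apply theorem 1.1 to the sets of proposition 3.2, whose Venn diagram has $|\partial_BH(x)|+1$ elements. □

## 6 Discussion

For fixed dimension and format, a finite B-differential can be listed at a cost proportional to its size, without linearity or convexity. In [12], infeasibility is explained by short forbidden patterns. Here that role is played by linear relations between short monomials, which exist even when the minimal forbidden patterns are long. These relations are never written down. They only serve to prove that the computed characters meet every cell and that their number obeys (5.2).

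The result is theoretical. Our constant $c(n,D)$ comes from $2^n$ nested stages of quantifier elimination, and the method does not compete with the algorithms of [12] in the affine case. The constant cannot be polynomial in $n$ unless P = NP: already for $p=1$ and $D=4$, the Venn diagram tells whether a quartic form takes a negative value, which is NP-hard to decide [15].

We leave two questions open. The first is whether theorem 1.1 holds with $c(n,D)=D^{n^{O(1)}}$. The second is whether it can be obtained without storing the list, as reverse search does for hyperplanes [3].
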